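# Approximate Densest Subgraph in Logarithmically Many MapReduce Phases with Constant Key Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized MapReduce algorithm that, with high probability, finds a $(1-\epsilon)$-approximate densest subgraph of an unweighted undirected graph with $n$ vertices and $m$ edges. It takes $O\big(\frac{\log n\,\log(1/\epsilon)}{\epsilon}\big)$ phases, each with shuffle size $O(m)$ and key complexity $O(1)$. The deterministic algorithm of Bahmani, Goel and Munagala takes $O(\log n/\epsilon^2)$ phases with key complexity $O(d_{\max})$, where $d_{\max}$ is the maximum degree. For fixed $\epsilon<1/7$, our $O(\log n)$ phases are optimal at constant key complexity. The same time bound holds on an EREW PRAM with $O(m)$ processors.

Splitting a large key into a tree normally delays every iteration by $\log d_{\max}$ phases. We hide this delay by limiting the speed of the primal variables, so that each vertex can narrow down its relevant edges long before it needs them.

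## 1 Introduction

A MapReduce phase cannot end until its most heavily loaded key has been processed. In graph algorithms this key is typically a vertex of high degree [21]. Bahmani, Goel and Munagala [1] therefore measure an algorithm by three quantities: the number of phases, the shuffle size and work of a phase, and the *key complexity*, which is the largest load on one key.

Their main theorem gives a $(1-\epsilon)$-approximate densest subgraph in $O(\log n/\epsilon^2)$ phases, with shuffle size $O(m)$ and key complexity $O(d_{\max})$. The last quantity can be as large as $n$, even in a sparse graph. We reduce it to an absolute constant, keep the shuffle size linear, and lower the number of phases.

### 1.1 Problem Formulation and Results

Let $G(V,E)$ be a simple, unweighted, undirected graph with $n\ge4$ vertices, none isolated, given as a numbered list of $m$ edges. The density of a nonempty set $S\subseteq V$ is $|E(S)|/|S|$, where $E(S)$ is the set of edges inside $S$. Write $D^*$ for the maximum density. Given $\epsilon\in(0,1/2]$, we seek a set of density at least $(1-\epsilon)D^*$. "With high probability" means with probability at least $1-n^{-c}$, for any fixed $c$.

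**Our Results.** The model is specified in Appendix A. Unlike [1], we do not assume a Combine operation that aggregates many records in one phase.

- **Upper bound (Theorem 2).** With high probability, the problem is solved in $O(\epsilon^{-1}\log(1/\epsilon)\log n)$ phases, with key complexity $O(1)$ and with $O(m)$ shuffle size and work per phase. The hidden constants do not depend on $\epsilon$. If $D^*\le\epsilon^{-2}$, no randomness is needed.
- **Lower bound (Theorem 3).** For $\epsilon<1/7$, every algorithm of constant key complexity needs $\Omega(\log n)$ phases, even if it is randomized.

The table compares approximation schemes. Its second row refers to a direct MapReduce implementation.

| Algorithm | Phases | Load per key or machine | Shuffle size |
|---|---|---|---|
| Bahmani–Goel–Munagala [1] | $O(\epsilon^{-2}\log n)$ | $O(d_{\max})$ | $O(m)$ |
| Nguyen–Ene [16] | $O(\epsilon^{-1}\log(1/\epsilon)\log n)$ | $O(d_{\max})$ | $O(m)$ |
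| Ghaffari–Lattanzi–Mitrović [9], randomized, fixed $\epsilon$ | $\tilde O(\sqrt{\log n})$ | $O(n^{\gamma})$, fixed $\gamma>0$ | $\tilde O(m+n^{1+\gamma})$ |
| This paper, randomized | $O(\epsilon^{-1}\log(1/\epsilon)\log n)$ | $O(1)$ | $O(m)$ |

For fixed $\epsilon$, implementing the first two rows directly with constant-size keys, or on an EREW PRAM, takes order $\log^2 n$ time in the worst case. Our algorithm takes $O(\log n)$. To our knowledge, this was not known in either model even for a constant-factor approximation. We make no attempt to optimize constants.

### 1.2 Technique: Speed Limits and Look-Ahead

Each vertex has a *level*, the logarithm of its primal variable. The algorithm runs $O(\log n)$ *rounds*, and a level changes by at most $1$ per round. An edge has no effect on its upper endpoint when the two levels are far apart. So a vertex can discard, $z$ rounds in advance, all neighbors that are more than $O(z)$ levels below it.

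Every round is prepared by a sequence of stages that run in the background. A stage that begins $z$ rounds early handles lists of length $2^{O(z)}\mathrm{poly}(1/\epsilon)$. This takes $O(z+\log(1/\epsilon))$ phases, so the stage finishes on time. The round itself sees only lists of length $\mathrm{poly}(1/\epsilon)$.

Two things could make a list too long. First, the density may be large. Standard sampling reduces it only to about $\log n/\epsilon^2$, which still costs a factor $\log\log n$. We instead sample gradually, as the round approaches. Once a stage has flipped its coins, the levels have little time to adapt to them, and the errors of all stages form a convergent series.

Second, a vertex may have very many neighbors near its own level. We *force* such a vertex to rise at full speed, which its neighbors can predict without communication. The resulting error is charged to the many edges that caused it.

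This requires an update rule that tolerates forced moves. We use a momentum method with a speed limit and analyze it with two exponential potentials. One shows that the optimal set rises, whatever happens outside it. The other shows that few edges rise unless some level set is dense.

### 1.3 Related Work

The linear program is due to Charikar [3]. Bahmani, Kumar and Vassilvitskii [2] gave a $(2+\epsilon)$-approximation in MapReduce by peeling. Nguyen and Ene [16] first reached a near-linear dependence on $1/\epsilon$ for the iterative approach of [1], using area convexity. Su and Vu [20] studied distributed models, where a vertex hears from all its neighbors in one round.

Sublogarithmic round bounds for densest subgraph and orientation are known when machines have memory $n^{\Omega(1)}$ [8, 9, 14]. Fast sequential schemes appear in [4, 11]. We claim no improvement in those two settings.

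Several ingredients come from earlier work:

- Extracting level sets, and searching with geometrically increasing precision, follow [1].
- The momentum step is Nesterov's [15]. Speed limits appear in relativistic optimization [7], and pairs of opposite exponential potentials appear in load balancing [18].
- Sampling ahead of time and treating high-degree vertices separately are inspired by Ghaffari and Uitto [10] and by [9].
- Uniform sampling for this problem is from [6, 13]. Shrinking the graph to pay for a costlier computation was applied to it by Grigorescu and Taziki [11].
- The lower bound adapts the polynomial method of Roughgarden, Vassilvitskii and Wang [19].

**Roadmap.** Section 2 presents the algorithm. Appendix A describes the model, Appendix B analyzes a single round, and Appendix C proves the lower bound.

## 2 Undirected Densest Subgraph

We work on an EREW PRAM until Section 2.7. A bound on processors always bounds the words of memory as well.

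We may assume $\epsilon\ge n^{-3}$. Distinct densities differ by at least $n^{-2}$, so this accuracy already gives an exact solution.

Sections 2.1–2.4 use an accuracy parameter $\beta\in(0,1/16]$, with $1/\beta$ polynomially bounded in $n$. Let $N$ be the least power of two with $N\ge2^{15}/\beta$, and let $\theta=1/N$.

### 2.1 Linear Program and Duality

Charikar's program maximizes $\sum_{uv\in E}\min(f_u,f_v)$ over $f\ge0$ with $\sum_vf_v=1$. Its dual asks for shares $\alpha_{ev}\ge0$ that cover each edge, $\alpha_{eu}+\alpha_{ev}\ge1$, and put load at most $D$ on each vertex. We represent $f_v$, up to scaling, as $\exp(\ell_v)$, where $\ell_v$ is the level of $v$.

Fix a densest set $U$, used only in the analysis. For $A\subseteq E$ define

$$Y^+(\ell)=\sum_{v\in V}\exp(\ell_v),\qquad Z^+(A,\ell)=\sum_{uv\in A}\exp(\min(\ell_u,\ell_v)),$$

$$Y^-(\ell)=\sum_{v\in U}\exp(-\ell_v),\qquad Z^-(A,\ell)=\sum_{uv\in A\cap E(U)}\exp(-\min(\ell_u,\ell_v)).$$

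Moving every level by at most $z$ changes each of these by a factor of at most $\exp(z)$.

Let $S_h^+(\ell)=\{v\in V:\ell_v\ge h\}$ and $S_h^-(\ell)=\{v\in U:-\ell_v\ge h\}$. Let $A^+[S]$ be the edges of $A$ inside $S$, and let $A^-[S]$ be the edges of $A\cap E(U)$ with an endpoint in $S$. For either sign,

$$Y^\pm(\ell)=\int_{\mathbb R}\exp(h)\,|S^\pm_h(\ell)|\,dh,\qquad Z^\pm(A,\ell)=\int_{\mathbb R}\exp(h)\,\big|A^\pm[S^\pm_h(\ell)]\big|\,dh. \tag{1}$$

For $S\subseteq U$ we have $|E(U\setminus S)|\le D^*|U\setminus S|$, and hence $|E^-[S]|\ge D^*|S|$. By (1),

$$Z^-(E,\ell)\ge D^*\,Y^-(\ell). \tag{2}$$

### 2.2 A Speed-Limited Primal-Dual Round

The procedure $\mathrm{Round}(A,C,\Phi)$ takes an edge set $A$, a capacity $C>0$, and a set $\Phi$ of forced vertices. It works with scaled levels $\lambda_v=N\ell_v$, which are always nonnegative multiples of $\theta$.

Each edge $e=uv\in A$ starts with *height* $x_e=\min(\lambda_u,\lambda_v)$ and *velocity* $y_e=0$. The following step is repeated $4N$ times. Primes denote new values, and $s_+=\max(s,0)$.

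1. Each edge sets $q_e=x_e+y_e$.
2. Each $v\notin\Phi$ takes as $\lambda'_v$ the least multiple of $\theta$ in $[\max(0,\lambda_v-\frac14),\lambda_v+\frac14]$ such that
$$\sum_{e\in A,\ e\ni v}(q_e-\lambda'_v)_+\le C.$$
If there is none, or if $v\in\Phi$, then $\lambda'_v=\lambda_v+\frac14$.
3. Let $\alpha_{ev}=(q_e-\lambda'_v)_+$. Each edge rounds $y_e+\frac12(1-\alpha_{eu}-\alpha_{ev})$ down to a multiple of $\theta$ and clips it to $[-\frac14,\frac14]$. The result is $y'_e$, and $x'_e=x_e+y'_e$.

The constraint in item 2 says that $\lambda'_v\ge\max_{i\ge1}(s_i-C)/i$, where $s_i$ is the sum of the $i$ largest values $q_e$ at $v$. By sorting and prefix sums, a vertex with $d$ edges performs a step in $O(\log(d+2))$ time on $O(d+1)$ processors.

The next lemma is proved in Appendix B.

**Lemma 1.** *Suppose $\mathrm{Round}(A,C,\Phi)$ turns $\ell$ into $\ell'$. Every level moves by at most $1$, forced levels rise by exactly $1$, and $q_e\le\min(\lambda_u,\lambda_v)+3$ in every step. Moreover,*

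$$CY^+(\ell')-Z^+(A,\ell')\le CY^+(\ell)-Z^+(A,\ell)+1000\,\theta Z^+(A,\ell)+2C\sum_{v\in\Phi}\exp(\ell_v),$$

*and for every $C'\ge C$,*

$$\exp(1)\big(Z^-(A,\ell')-C'Y^-(\ell')\big)\le Z^-(A,\ell)-C'Y^-(\ell)+1000\,\theta Z^-(A,\ell).$$

### 2.3 Rounding Step: Recovering a Dense Subgraph

Fix a threshold $D>0$ and put $D'=\max(D,(1-\beta)D^*)$. A *trajectory* is a sequence $\ell(0)=0,\ell(1),\dots,\ell(T)$ produced by $T\ge1$ rounds. Write $Y_t^\pm=Y^\pm(\ell(t))$ and $Z_t^\pm=Z^\pm(E,\ell(t))$, and set

$$M_t^\pm=Z_t^\pm+DY_t^\pm,\qquad\Gamma_t^+=DY_t^+-Z_t^+,\qquad\Gamma_t^-=Z_t^--D'Y_t^-.$$

The trajectory is *good* if there are $\eta_0,\dots,\eta_{T-1}\ge0$ with sum at most $\beta T/8$ such that

$$\Gamma^+_{t+1}\le\Gamma^+_t+\eta_tM^+_t,\qquad\exp(1)\,\Gamma^-_{t+1}\le\Gamma^-_t+\eta_tM^-_t. \tag{3}$$

Its *candidates* are the nonempty sets $S_h^+(\ell(t))$ with $0\le t\le T$ and $h\in\{0,\theta,2\theta,\dots,T\}$.

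**Lemma 2.** *Consider a good trajectory and let $V'=\{v:\ell_v(T)\ge T/2\}$.*

*(a) If $D\le(1-\beta)D^*$, then $E(V')$ contains all but an $\exp(-T/4)$ fraction of $E(U)$.*

*(b) If no candidate has density at least $(1-2\beta)D$, then $|E(V')|\le Dn\exp(-T/4)/\beta$.*

*Proof.* (a) By (2), $\Gamma^-_t\ge\beta Z^-_t$ and $M^-_t\le2Z^-_t\le2\Gamma^-_t/\beta$. Also $\Gamma^-_0=\beta|E(U)|$. So (3) gives

$$\beta Z^-_T\le\Gamma^-_T\le\exp(-T)\,\Gamma^-_0\prod_t(1+2\eta_t/\beta)\le\beta|E(U)|\exp(-3T/4).$$

Each edge of $E(U)\setminus E(V')$ contributes at least $\exp(-T/2)$ to $Z^-_T$, which proves (a).

(b) Round the levels at time $t$ down to multiples of $\theta$. Every nonempty level set is then a candidate, so (1) gives

$$Z^+_t\le\exp(\theta)(1-2\beta)DY^+_t\le(1-\beta)DY^+_t.$$

Thus $\Gamma^+_t\ge\beta DY^+_t$ and $M^+_t\le2\Gamma^+_t/\beta$. Since $\Gamma_0^+\le Dn$, (3) gives $\beta Z^+_T\le\Gamma^+_T\le Dn\exp(T/4)$. Each edge of $E(V')$ contributes at least $\exp(T/2)$ to $Z_T^+$. ∎

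### 2.4 Look-Ahead

Fix $D\le n$ and $T=O(\log n)$. We define a random trajectory that can be computed quickly. Round $t$ begins at *time* $t$ and turns $\ell(t)$ into $\ell(t+1)$. Rounds with negative index are idle, so $\ell(s)=0$ for $s\le0$.

Let $J=\lceil\log_2\log_2n\rceil$. For $j\ge0$ put

$$k_j=N^2\,2^{16\cdot2^j},\qquad K_j=N^3\,2^{32\cdot2^j}.$$

Let $p_j$ be the least power of two (negative exponents allowed) that is at least $\min(1,k_j/D)$. Then $p_J=1$ and $p_jD\le2k_j$. Also $p_jD\ge k_j$ unless $p_j=1$.

Each round $t\in\{0,\dots,T-1\}$ is prepared by its own stages $j=J-1,\dots,0$. Put $t_j=t+1-2^j$. Start with $A^t_J=E$, and let the list $L^t_J(v)$ contain all edges at $v$. Stage $(t,j)$ starts at time $t_{j+1}$, ends by time $t_j$, and does the following.

- **Sample.** Form $A^t_j$ by keeping each edge of $A^t_{j+1}$ independently with probability $p_j/p_{j+1}$.
- **Filter.** For each $v$ not yet declared crowded for round $t$, set
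$$L^t_j(v)=\{uv\in L^t_{j+1}(v)\cap A^t_j:\ \ell_u(t_{j+1})\ge\ell_v(t_{j+1})-5\cdot2^j\}.$$
- **Force.** If $|L^t_j(v)|>K_j$, declare $v$ *crowded* for round $t$. Force it in all the non-idle rounds among $t_j,\dots,t$.

Round $t$ is $\mathrm{Round}(A^t_0,\,p_0D,\,\Phi_t)$, where $\Phi_t$ contains the vertices that some stage has forced in round $t$.

From time $t_{j+1}$ to time $t+1$, each level moves by at most $2^{j+1}$. Hence at every step of this period,

$$\ell_u<\ell_v-1\ \text{ if }uv\text{ failed the level test at }v,\qquad \ell_u\ge\ell_v-9\cdot2^j\ \text{ if }uv\in L^t_j(v). \tag{4}$$

Because of forcing, $\ell(t)$ depends on the coins that select $A_0^t$. The next lemma allows for this dependence.

**Lemma 3.** *For each $t$ there is a random variable $X_t\ge0$ with $\mathbb E X_t\le4\theta$ such that, for both signs, all $j<J$, and all integers $s\in[t_{j+1},t+1]$,*

$$\big|Z^\pm(A^t_j,\ell(s))/p_j-Z^\pm_s\big|\le X_tM^\pm_s.$$

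*If $p_0=1$, we can take $X_t=0$.*

*Proof.* Fix $t$ and a sign, and omit both from the notation. Put $F_j(\ell)=Z(A_j,\ell)/p_j+DY(\ell)$, so that $F_J(\ell(s))=M_s$. For a given $j$, let $z=2^{j+1}$ and $\ell^\circ=\ell(t_{j+1})$, and define

$$\xi_j=\sup_{\|\ell-\ell^\circ\|_\infty\le z}\frac{|F_j(\ell)-F_{j+1}(\ell)|}{F_{j+1}(\ell)}.$$

If $p_j=1$ then $\xi_j=0$, so assume $p_j<1$. Condition on the coins of all stages, for all rounds, that start before time $t_{j+1}$. This fixes $\ell^\circ$ and $A_{j+1}$. The coins of stage $(t,j)$ remain independent. Let $\pi=p_j/p_{j+1}$ and $\gamma=k_j^{-1/2}$.

For every $\ell$ in the supremum, $S_h(\ell)$ is a subset of the fixed set $V_h=S_{h-z}(\ell^\circ)$. For $S\subseteq V_h$, let $\mathrm{dev}(S)=|A_j[S]|-\pi|A_{j+1}[S]|$. This is a centered binomial variable. Since $\exp(\pm\gamma)-1\mp\gamma\le\gamma^2$,

$$\ln\mathbb E\exp(\pm\gamma\,\mathrm{dev}(S))\le\gamma^2\pi|A_{j+1}[V_h]|.$$

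Sum these exponential moments over both choices of $\pm$ and all $2^{|V_h|}$ subsets, and apply Jensen's inequality. This gives

$$\mathbb E\max_{S\subseteq V_h}|\mathrm{dev}(S)|\le2|V_h|/\gamma+\gamma\pi|A_{j+1}[V_h]|,$$

which also holds when $V_h$ is empty. Multiply by $\exp(h)/p_j$ and integrate over $h$. By (1) and $1/(\gamma p_j)\le\gamma D$,

$$\mathbb E\sup_\ell|F_j(\ell)-F_{j+1}(\ell)|\le2\gamma\exp(z)F_{j+1}(\ell^\circ).$$

Since $F_{j+1}(\ell)\ge\exp(-z)F_{j+1}(\ell^\circ)$, the conditional expectation of $\xi_j$ is at most $2\gamma\exp(2z)\le2\theta\cdot4^{-2^j}$.

These bounds sum to at most $\theta$. The conditioning for $\xi_j$ determines every $\xi_i$ with $i>j$. Therefore $X=\prod_j(1+\xi_j)-1$ has expectation at most $\exp(\theta)-1\le2\theta$.

If $s\in[t_{j+1},t+1]$, then $\ell(s)$ lies in the range of the supremum defining $\xi_i$ for every $i\ge j$. Downward induction on $i$ gives $|F_j(\ell(s))-F_J(\ell(s))|\le XF_J(\ell(s))$. Let $X_t$ be the sum of the variables $X$ for the two signs. ∎

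**Lemma 4.** *The trajectory is good with probability at least $1/2$. If $p_0=1$, it is always good.*

*Proof.* We first bound the weight of the forced vertices. Let $B$ be the set declared crowded in stage $(t,j)$, and let $t_j\le s\le t$. By (4), the list of each $v\in B$ contributes at least $K_j\exp(\ell_v(s)-9\cdot2^j)$ to $Z^+(A_j^t,\ell(s))$. Each edge is in at most two lists. Using Lemma 3, $p_jD\le2k_j$ and $\exp(9)<2^{13}$, we get

$$D\sum_{v\in B}\exp(\ell_v(s))\le\frac{2p_jD\exp(9\cdot2^j)}{K_j}(1+X_t)M_s^+\le4\theta\,8^{-2^j}(1+X_t)M^+_s.$$

Hence $D\sum_{v\in\Phi_s}\exp(\ell_v(s))\le\chi_sM_s^+$, where

$$\chi_s=4\theta\sum_j\ \sum_{t:\,t_j\le s\le t}8^{-2^j}(1+X_t).$$

The inner sum has at most $2^j$ terms, and $\sum_j2^j8^{-2^j}<0.16$. So $\mathbb E\chi_s\le\theta$.

Now apply Lemma 1 to round $t$ with $C'=p_0D'$, and divide by $p_0$. By Lemma 3, replacing the sampled sums by $Z_t^\pm$ and $Z_{t+1}^\pm$ costs at most $X_t(M^\pm_t+\exp(1)M^\pm_{t+1})\le9X_tM^\pm_t$. Thus (3) holds with

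$$\eta_t=1000\,\theta(1+X_t)+9X_t+2\chi_t,\qquad\mathbb E\eta_t\le1100\,\theta.$$

By Markov's inequality, $\sum_t\eta_t$ exceeds $\beta T/8$ with probability at most $8800\,\theta/\beta<1/2$. If $p_0=1$, then $\eta_t\le1002\,\theta\le\beta/8$ always. ∎

**Lemma 5.** *The trajectory can be computed in $O(N\log N\log n)$ time with $O(m\log^2n)$ processors.*

*Proof.* Allot $\Theta(N\log N)$ PRAM steps, with a sufficiently large constant, to each round. This includes $2^J=O(\log n)$ idle rounds at the start. We show that all work fits this schedule.

*Data.* Each round $t$ has its own copy of the adjacency arrays, with one processor per slot. The current list of $v$ is packed at the front of its array. The two entries of an edge are *twins* and hold each other's addresses.

*A stage.* In stage $(t,j)$, each vertex holding a list $L_{j+1}^t(v)$ broadcasts to its entries the value $\ell_v(t_{j+1})$ and whether it is crowded. Twins exchange this information and flip one common coin. An entry without a twin flips its own coin.

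The entries of crowded vertices then leave, as do the entries that fail the sampling or the level test. Prefix sums pack and count the rest. Each entry tells its twin its new address, or its reason for leaving.

Suppose the entry of $uv$ at $v$ remains after its twin has left. There are two possible reasons.

- The vertex $u$ was declared crowded in some stage $(t,i)$. The entry has then learned $\ell_u(t_i)$. Since $u$ is forced through round $t$, the entry can compute its level at every step up to time $t+1$.
- The edge failed the level test at $u$. By (4), $\ell_u>\ell_v+1$ up to time $t+1$, so every later level test at $v$ passes.

In both cases the entry needs no further contact with $u$.

The list $L^t_{j+1}(v)$ has length at most $K_{j+2}$. Indeed, it is a subset of the preceding list, which was not crowded, and the initial lists have length at most $n\le K_J$. So the stage takes $O(\log K_{j+2})=O(\log N+2^j)$ steps.

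*Connecting stages to rounds.* At each time $s$, at most one stage of each index $j$ starts and at most one ends. For each $v$ and $s$, use a chain of cells numbered $0,\dots,J-1$. The value $\ell_v(s)$ travels up this chain and reaches the stage of index $j$ after $O(j+1)$ steps.

A second chain carries reports downward. It passes the stage of index $j$ that ends at time $s$ just $O(j+1)$ steps before that time. It keeps the largest $t$ for which such a stage declared $v$ crowded. The vertex stores the largest $t$ reported so far, and $v\in\Phi_s$ exactly when this value is at least $s$.

Thus stage $(t,j)$ needs $O(\log N+2^j)$ steps in all, and it has $2^j$ rounds available.

*A round.* Round $t$ starts with one more broadcast and exchange over the lists $L_0^t(v)$, which have length at most $K_1$. Vertices crowded for round $t$ are forced, and their neighbors can now compute their levels.

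Every other vertex $v$ has at most $K_0=O(N^3)$ entries. If $uv\in A_0^t$ is missing from its list, then $\lambda_u<\lambda_v-N$ throughout the round by (4). Lemma 1 gives $q_{uv}<\lambda_v-\frac14$. So this edge has no effect on $\lambda'_v$, and its share at $v$ is zero.

Each remaining entry therefore simulates its edge exactly. It hears the other level from its twin, or computes it, or knows that the other endpoint is higher and has share zero. Each of the $4N$ steps takes $O(\log N)$ time.

The arrays and chains use $O(mT+n(T+2^J)J)=O(m\log^2n)$ processors. They are initialized in $O(\log n)$ time. ∎

This already gives the required time, with too many processors.

**Theorem 1.** *Let $\delta\le1/4$ be a power of two, with $1/\delta$ polynomially bounded in $n$. In a graph with $m'\ge1$ edges and at most $n$ vertices, a $(1-\delta)$-approximate densest subgraph can be found with high probability in $O(\delta^{-1}\log(1/\delta)\log n)$ time with $O(m'\delta^{-2}\log^4n)$ processors. If the maximum density is at most $\delta^{-2}$, the output is always correct.*

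*Proof.* Here $D^*$ refers to the given graph, and isolated vertices are ignored. Take $\beta=\delta/4$ and $T=\lfloor4\ln(n^2/\beta)\rfloor+1$. Use every threshold $D=2^a(1+b\beta)$ in $[1/4,n]$, where $a,b$ are integers and $0\le b<1/\beta$. One of them satisfies $(1-2\beta)D^*\le D\le(1-\beta)D^*$.

Consider a good trajectory for this $D$. By Lemma 2(a), $E(V')$ is nonempty, whereas the bound in Lemma 2(b) is less than $1$. So some candidate has density at least $(1-2\beta)D\ge(1-\delta)D^*$.

Run $O(\log n)$ independent trajectories for each of the $O(N\log n)$ thresholds, all in parallel. Each has $O(N\log^2n)$ candidates. Evaluate each candidate in $O(\log n)$ time on its own $O(m')$ processors, and return the best. Lemmas 4 and 5 give the stated bounds. If $D^*\le\delta^{-2}$, the relevant threshold is at most $k_0$, so $p_0=1$. ∎

### 2.5 Searching for $D^*$ and Shrinking the Graph

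To use only $O(m)$ processors, we apply Theorem 1 to smaller graphs. Let $\delta$ be the largest power of two that is at most $\epsilon/3$. Let $Q$ be the least power of two that is at least $\delta^{-2}\log_2^4n$. For a sufficiently large constant $c'$, put

$$R=\lceil c'Q\delta^{-2}\log n\rceil,\qquad\Lambda=\log R=O(\log\log n+\log(1/\epsilon)).$$

Large densities are handled by the standard sampling argument [6, 13]. Let $G_1(V,E_1)$ keep each edge independently with probability $1/Q$.

**Lemma 6.** *If $D^*\ge R$, then with high probability $|E_1|\le2m/Q$, and every $(1-\delta)$-approximate densest set of $G_1$ has density at least $(1-3\delta)D^*$ in $G$.*

*Proof.* By the Chernoff bound, a nonempty set $S$ violates

$$\big|\,Q|E_1(S)|-|E(S)|\,\big|\le\delta D^*|S|$$

with probability at most $2\exp(-\delta^2D^*|S|/(3Q))$. There are at most $n^s$ sets of size $s$, so with high probability no set violates it. The density in question is then at least $((1-\delta)^2-\delta)D^*$. The bound on $|E_1|$ follows from the Chernoff bound and $m\ge R$. ∎

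For smaller densities we use a short deterministic trajectory. Let $D\le8R$ and $\delta/32\le\beta\le1/16$, and define $N$ and $\theta$ from $\beta$ as before. The procedure $\mathrm{Probe}(D,\beta)$ starts from zero levels and performs

$$T=\lceil4\ln(512RQ/\delta)\rceil$$

rounds $\mathrm{Round}(E,D,\Phi)$. Here $\Phi$ is the set of vertices of degree greater than $16RN3^T$.

The probe *succeeds* if some candidate has density at least $(1-2\beta)D$, and it returns that candidate. Otherwise it *fails*, and returns the graph formed by the edges $E(V')$ of Lemma 2.

**Lemma 7.** *A failing probe returns at most $m/Q$ edges. If also $D\le(1-\beta)D^*$, the returned graph has maximum density at least $(1-\delta)D^*$. With $O(m)$ processors, a fixed sequence of $r$ probes with the same $\beta$ can be evaluated, and the output of any one of them produced, in $O(r\Lambda^2/\beta+\log n)$ time.*

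*Proof.* We have $|\Phi|\le2m/(16RN3^T)$ and $M_t^+\ge m$. Hence $D\sum_{v\in\Phi}\exp(\ell_v(t))\le\theta M_t^+$. By Lemma 1, the trajectory is good with $\eta_t=1002\,\theta$. The first two claims follow from Lemma 2, using $n\le2m$ and $\exp(-T/4)\le\delta/(512RQ)$.

The edges learn once, in $O(\log n)$ time, which of their endpoints are forced. Every other vertex performs a step in $O(\Lambda)$ time. The rounds of one probe therefore take $O(N\Lambda^2)$ time.

To evaluate the candidates, use a pipelined binary summation tree with $O(m)$ processors. For each of the $O(NT^2)$ pairs $(t,h)$, every vertex and every edge feeds its membership bit into the tree. A new pair enters every $O(1)$ steps, and the root tests the totals as they arrive. The $O(\log n)$ delay of the tree is paid once for the whole sequence. To produce an output, broadcast its index and repeat that probe. ∎

**Lemma 8.** *In $O(\Lambda^3+\Lambda^2/\delta+\log(1/\delta)\log n)$ time with $O(m)$ processors, we can deterministically either conclude that $D^*\ge R$, or find a set $S$ and a subgraph $G_2$ with at most $m/Q$ edges such that $S$, or some subgraph of $G_2$, has density at least $(1-\delta)D^*$.*

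*Proof.* First evaluate the probes with $\beta=1/16$ and $D=1,2,4,\dots$, up to the first power of two that is at least $2R$. If all succeed, then $D^*\ge R$. Otherwise let $D$ be the smallest failing value, and put $a=7D/16$ and $b=16D/15$. We maintain this invariant:

> We hold a set $S$ of density at least $a$ and a subgraph $G_2$ with at most $m/Q$ edges. If $D^*\ge b$, then $G_2$ has maximum density at least $(1-\delta)D^*$.

Initially $G_2$ comes from the probe at $D$. The set $S$ comes from the probe at $D/2$, or is a single edge if $D=1$.

While $g=b/a-1$ exceeds $\delta$, run $\mathrm{Probe}(D,\beta)$ with $D=(a+b)/2$ and $\beta=g/32$. Since $b\le\min(3a,8R)$ throughout, these parameters are admissible, and $2\beta D\le(b-a)/8$.

- On success, replace $S$ by the returned set and replace $a$ by $D-(b-a)/4$. This value is at most $(1-2\beta)D$.
- On failure, replace $G_2$ by the returned graph and replace $b$ by $D+(b-a)/4$. This value is at least $D/(1-\beta)$.

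Both updates preserve the invariant, the second by Lemma 7. Each multiplies $g$ by at most $3/4$. So there are $O(\log(1/\delta))$ probes, and their values of $1/\beta$ sum to $O(1/\delta)$. This gives the time bound.

At the end $b\le(1+\delta)a$. If $D^*<b$, then $S$ has density at least $(1-\delta)D^*$. Otherwise the guarantee on $G_2$ applies. ∎

### 2.6 Summary of the Algorithm

- Sort the edges into adjacency arrays with twin pointers.
- Sample $G_1$, and discard it if it has more than $2m/Q$ edges.
- Run the search of Lemma 8, which may produce $S$ and $G_2$.
- Apply Theorem 1 to each of $G_1$ and $G_2$ that is present and has an edge.
- Among the at most three sets obtained, return the one that is densest in $G$. If there is none, return a single edge.

### 2.7 Number of MapReduce Phases

**Correctness.** If $D^*\ge R$, Lemma 6 and Theorem 1 give density at least $(1-3\delta)D^*$ with high probability. Otherwise Lemma 8 and Theorem 1 give at least $(1-\delta)^2D^*$ with high probability. Both bounds are at least $(1-\epsilon)D^*$. If $D^*\le\epsilon^{-2}$, we are in the second case and Theorem 1 cannot err on $G_2$.

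**Resources.** Theorem 1 is applied to graphs with $O(m/Q)$ edges, so it uses $O(m)$ processors. Because $\log(1/\epsilon)=O(\log n)$, we have $\Lambda^2=O(\log(1/\epsilon)\log n)$. Also $\Lambda^3=O(\log n+1/\epsilon)$. The search therefore fits within the time bound of Theorem 1. The remaining operations take $O(\log n)$ time.

By Appendix A, each PRAM step becomes $O(1)$ phases of constant key complexity. We have proved the main result.

**Theorem 2.** *Let $\epsilon\in(0,1/2]$. In a simple, unweighted, undirected graph, a subgraph of density at least $(1-\epsilon)D^*$ can be computed with high probability in*

$$O\!\left(\frac{\log n\,\log(1/\epsilon)}{\epsilon}\right)$$

*MapReduce phases, with key complexity $O(1)$, with $O(m)$ shuffle size and work per phase, and without Combine operations. The same bound holds for time on an EREW PRAM with $O(m)$ processors. The resource bounds hold for every outcome of the coins, and so does correctness when $D^*\le\epsilon^{-2}$.*

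## A MapReduce Complexity Measures

We use the measures of [1]. In a phase, mappers process records one at a time, and a reducer then receives all values that share a key. Key complexity bounds the input, memory and running time of a single map or reduce key. Shuffle size and work are totals over a phase.

A word has $O(\log n)$ bits. Arithmetic on words and drawing a random word take constant time. The input consists of records $(i,u_i,v_i)$ for $i=1,\dots,m$, with vertices named $1,\dots,n$. The parameters $n$, $m$ and $\epsilon$ are known to all. In the last phase, key $v$ decides whether $v$ belongs to the output.

Our algorithm stores only rational numbers of $O(\log n)$ bits. The exponential potentials occur only in the analysis.

In an EREW PRAM, no two processors access the same memory cell in the same step. With $k$ processors and $O(k)$ memory, broadcasting, prefix sums, maxima and sorting on $k$ items take $O(\log k)$ time. The bound for sorting is Cole's theorem [5].

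A PRAM with $O(m)$ processors and memory is simulated in the usual way [12], with one key for each processor and one for each cell. A cell key receives its content and at most one request. A processor key receives its state and at most one reply. Each step thus takes $O(1)$ phases with key complexity $O(1)$ and with $O(m)$ shuffle size and work.

## B Analysis of a Round

We prove Lemma 1. The claims about the movement of levels are immediate from the definition. Write $\mu_e=\min(\lambda_u,\lambda_v)$.

**Step 1: Heights follow levels.** We claim that always

$$-\tfrac12\le x_e-\mu_e\le\tfrac52. \tag{5}$$

Initially the difference is $0$. In a step we have $|\mu_e'-\mu_e|\le\frac14$. Let $r=q_e-\mu'_e$.

- If $r\ge2$, then $\alpha_{eu}+\alpha_{ev}\ge2$ and $y'_e=-\frac14$, so $x_e-\mu_e$ does not increase. If $r<2$, then $x'_e-\mu'_e=r+y'_e-y_e<\frac52$.
- If $r\le0$, both shares vanish and $y'_e=\frac14$, so $x_e-\mu_e$ does not decrease. If $r>0$, then $x'_e-\mu'_e>-\frac12$.

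This proves (5). It follows that $q_e\le\mu_e+3$ and $\alpha_{ev}\le3$.

We treat the two inequalities of the lemma together, with the following parameters.

| Case | Vertices | Edge set $F$ | $\sigma$ | $a$ | $C_v$ |
|---|---|---|---|---|---|
| $+$ | $V$ | $A$ | $\theta$ | $0$ | $C$ if $v\notin\Phi$, otherwise $0$ |
| $-$ | $U$ | $A\cap E(U)$ | $-\theta$ | $1/4$ | $C'$ |

Put $\Delta_v=\lambda'_v-\lambda_v-a$ and $\Delta_e=y'_e-a$. Both have absolute value at most $\frac12$.

**Step 2: A vertex inequality.** Let $I_v=\{e\in F:e\ni v,\ q_e\ge\lambda'_v\}$. We claim that

$$C_v\Delta_v\le\sum_{e\in I_v}\big(\alpha_{ev}\Delta_v+\theta/4\big). \tag{6}$$

This is clear if $\Delta_v=0$. If $\Delta_v<0$, then $\lambda_v'<\lambda_v+\frac14$. So $v$ is not forced and its load is at most $C\le C_v$, which gives (6).

If $\Delta_v>0$, we are in case $+$. For a forced vertex the left side is $0$. Otherwise the value $\lambda'_v-\theta$ was in the allowed interval and violated the load constraint. All $q_e$ are multiples of $\theta$, so $C<\sum_{e\in I_v}(\alpha_{ev}+\theta)$. Multiplying by $\Delta_v\le\frac14$ gives (6).

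**Step 3: An edge inequality.** Let $\varphi(s)=\frac12(s_+)^2$, and define the *energy* of $e=uv$ as

$$\kappa_e=(y_e-a)^2+\varphi(x_e-\lambda_u)+\varphi(x_e-\lambda_v).$$

By (5), $0\le\kappa_e\le6.5$.

The velocity $y'_e$ is the projection of $y_e+\frac12(1-\nu-\alpha_{eu}-\alpha_{ev})$ onto $[-\frac14,\frac14]$, where $\nu\in\{0,\theta\}$ accounts for rounding. This interval contains $a$, so

$$(1-\nu-\alpha_{eu}-\alpha_{ev})\Delta_e\ge2(y'_e-y_e)(y'_e-a)=(y'_e-a)^2-(y_e-a)^2+(y'_e-y_e)^2.$$

The function $\varphi$ is convex and its derivative is 1-Lipschitz. At $s=q_e-\lambda'_v$ the derivative equals $\alpha_{ev}$, and $x'_e-\lambda'_v=s+y'_e-y_e$. Bound $\varphi(x'_e-\lambda'_v)$ from above by smoothness at $s$, and $\varphi(x_e-\lambda_v)$ from below by convexity at $s$. This gives

$$\varphi(x'_e-\lambda'_v)-\varphi(x_e-\lambda_v)\le\alpha_{ev}(\Delta_e-\Delta_v)+\tfrac12(y'_e-y_e)^2.$$

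Add this for both endpoints and combine it with the projection inequality. The terms $(y'_e-y_e)^2$ cancel, leaving

$$\kappa'_e-\kappa_e-\Delta_e+\alpha_{eu}\Delta_u+\alpha_{ev}\Delta_v\le\theta/2. \tag{7}$$

**Step 4: Summing with weights.** Let $w(s)=\exp(\sigma s)$ and $W(s)=w(s)/\sigma$, so that $W'=w$. After $\tau$ steps, define

$$H_\tau=\sum_vC_vW(\lambda_v-a\tau)+\sum_{e\in F}\big(\kappa_e\,w(x_e-a\tau)-W(x_e-a\tau)\big).$$

Write $\omega_e=w(x_e-a\tau)$. We bound the change in each term during the next step, using $|\exp(s)-1|\le2|s|$ for $|s|\le1$.

By the mean value theorem, the term of $v$ changes by $w(\zeta_v)C_v\Delta_v$, for some $\zeta_v$ within $\frac12$ of $\lambda_v-a\tau$. For $e\in I_v$ we have $-\frac12\le x_e-\lambda_v\le\frac52$, by the definition of $I_v$ and by (5). So $\zeta_v$ is within $3$ of $x_e-a\tau$, and $|w(\zeta_v)-\omega_e|\le6\theta\omega_e$. Now use (6), the bound $|\alpha_{ev}\Delta_v|\le\frac32$, and the fact that $\alpha_{ev}=0$ outside $I_v$. The term of $v$ grows by at most

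$$\sum_{e\in F,\ e\ni v}\omega_e\big(\alpha_{ev}\Delta_v+9.5\,\theta\big).$$

The argument $x_e-a\tau$ moves by $\Delta_e$, and along this move $w$ stays within $\theta\omega_e$ of $\omega_e$. So the term of $e$ grows by at most

$$\omega_e\big(\kappa'_e-\kappa_e+6.5\,\theta-\Delta_e+\theta/2\big).$$

Let $B_\tau=\sum_{e\in F}w(\mu_e-a\tau)$. By (5), $w$ varies by a factor of at most $1.1$ between $\mu_e-a\tau$ and $x_e-a\tau$. Summing all terms and applying (7),

$$H_{\tau+1}-H_\tau\le26.5\,\theta\sum_{e\in F}\omega_e\le30\,\theta B_\tau.$$

**Step 5: Returning to levels.** Define

$$P_\tau=\sum_vC_vW(\lambda_v-a\tau)-\sum_{e\in F}W(\mu_e-a\tau).$$

By (5) and $\kappa_e\ge0$, we have $P_\tau\le H_\tau+3B_\tau$. The initialization gives $H_0=P_0+a^2B_0$. Each $\mu_e-a\tau$ moves by at most $2N$ during the round, so $B_\tau\le\exp(2)B_0$. Hence

$$P_{4N}-P_0\le\big(1+3\exp(2)+120\exp(2)\big)B_0\le1000\,B_0. \tag{8}$$

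In case $-$, we have $B_0=Z^-(A,\ell)$ and

$$\theta P_0=Z^-(A,\ell)-C'Y^-(\ell),\qquad\theta P_{4N}=\exp(1)\big(Z^-(A,\ell')-C'Y^-(\ell')\big).$$

Multiplying (8) by $\theta$ gives the second inequality of the lemma.

In case $+$, we have $B_0=Z^+(A,\ell)$ and $\theta P_0=C\sum_{v\notin\Phi}\exp(\ell_v)-Z^+(A,\ell)$. The same formula with $\ell'$ gives $\theta P_{4N}$. Each forced vertex increases $CY^+$ by $C(\exp(1)-1)\exp(\ell_v)\le2C\exp(\ell_v)$. Adding these increases to $\theta$ times (8) gives the first inequality. ∎

## C A Matching Lower Bound

We use the following fact, which Nisan and Szegedy [17] obtain by symmetrization and Markov's inequality for polynomials. If a real polynomial maps $\{0,1\}^k$ into $[0,1]$, is at least $2/3$ at the origin, and is at most $1/3$ at every unit vector, then its degree is $\Omega(\sqrt k)$.

**Theorem 3.** *Let $\epsilon<1/7$ and $c\ge2$. Consider a MapReduce algorithm without Combine operations in which no key ever receives more than $c$ values. If it returns a $(1-\epsilon)$-approximate densest subgraph with probability at least $2/3$ on every input, then it needs $\Omega(\log n/\log c)$ phases in the worst case.*

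*Proof.* For $b\in\{0,1\}^k$, take a fixed triangle together with $k$ disjoint gadgets, each having 12 vertices and 10 edges. Gadget $i$ consists of two paths on six vertices if $b_i=0$, and of a 4-clique and four disjoint edges if $b_i=1$. Each input record depends on at most one bit.

If $b=0$, then $D^*=1$, and a set that does not contain the whole triangle has density at most $5/6$. If $b$ is a unit vector, then $D^*=3/2$, and a set that contains the triangle has density at most $9/7=\frac67D^*$. So a correct output contains the triangle in the first case and does not in the second.

Fix the coins, and tag every record with its full history so that all records are distinct. We claim that after $r$ phases, the indicator $I_\rho(b)$ that a given record $\rho$ exists is a polynomial of degree at most $c^r$.

This holds for $r=0$, and mapping does not raise the degree. A key never receives more than $c$ records. By inclusion–exclusion, the indicator that it receives exactly the set $P$ is therefore

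$$\sum_{P'\supseteq P,\ |P'|\le c}(-1)^{|P'|-|P|}\prod_{\rho\in P'}I_\rho(b),$$

where $P'$ ranges over sets of possible records addressed to that key. The reducer's output is determined by $P$, so a phase multiplies the degree by at most $c$.

It follows that after $r$ phases, the event that all three triangle vertices are output has degree at most $3c^r$. Averaging over the coins gives a polynomial satisfying the hypotheses of the fact above. Hence $3c^r=\Omega(\sqrt k)$, and $n=12k+3$ completes the proof. ∎
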